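# On the superlinear convergence of Powell's trust region method with quadratic interpolation models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell (2000) used an error bound built from Lagrange functions to decide when the radius of a derivative-free trust region method can be reduced, and his numerical results suggested superlinear convergence. We prove convergence of order greater than one per function evaluation. We assume that the objective function has bounded continuous third derivatives and that the trust region subproblems are solved exactly. We also assume that the calculation starts from Powell's initial points, with a small radius, close to a minimizer that has a positive definite Hessian. The only change to his test is that the estimate of third derivatives is kept above a floor, which may tend to infinity arbitrarily slowly. Each iteration replaces at most one interpolation point, and the conditioning of the interpolation equations is never tested. In $n$ variables, the R-order is at least $1+(1+o(1))(\ln n)/n^2$ for slowly growing floors, and at least $1+(2+o(1))(\ln n)/n^2$ when the floor is a suitable power of the radius. If a sufficient decrease condition and one weak test are added, then the same orders hold from any starting point with a bounded level set, provided that the Hessian is positive definite at a limit point of the iterates at which the radius is reduced.

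## 1. Introduction

We consider the minimization of $F(x)$, $x\in\mathcal R^n$, when only values of $F$ can be calculated. We assume throughout that $F$ has continuous third derivatives, and that $M_*>0$ bounds the modulus of its third derivative in every direction of unit Euclidean length. A quadratic polynomial has $m=\frac12(n+1)(n+2)$ coefficients, so suitable points $x_1,\ldots,x_m$ define a quadratic model $Q$ and quadratic Lagrange functions $\ell_j$ by
$$Q(x_i)=F(x_i),\qquad \ell_j(x_i)=\delta_{ij},\qquad 1\le i,j\le m. \tag{1.1}$$
Theorem 2 of Powell (2000) states that, whenever these equations are nonsingular,
$$|Q(x)-F(x)|\le \tfrac16M_*\sum_{j=1}^m|\ell_j(x)|\,\|x-x_j\|^3,\qquad x\in\mathcal R^n. \tag{1.2}$$

Powell applied this bound in a trust region method whose radius $\Delta$ is divided by ten from time to time. A distant point is retained if its term in the sum is small, and the conditioning of (1.1) is ignored. In one of his examples, with $n=20$ and $m=231$, each of the last four values of $\Delta$ needed only 13 to 17 new function values. He suggested that superlinear convergence may be achievable in this way, and that tests on conditioning are unnecessary. Our purpose is to prove both suggestions near a nondegenerate minimizer, subject to a floor on his estimate of $M_*$.

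The usual analysis derives the accuracy of $Q$ from $m$ well placed points within a multiple of $\Delta$ from the current iterate. That property is not available here. The points lie on very different scales, the Lagrange functions need not remain bounded, and the method has no schedule for renewing its second derivatives.

Section 2 specifies the algorithm, and Section 3 gives two tools. The first shows that replacing a point loses at most a constant factor of the information that the old points gave about any quadratic, if the pivot is not relatively small. The second is a determinant inequality. It shows that many function values can all be informative only if the radius falls very quickly.

In Section 4 we find that at least one of any two consecutive function values is informative. Hence the radius is often reduced many times without a new function value, and these reductions cancel the deterioration that the replacements may have caused. Thus we obtain local convergence without tests on conditioning.

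Section 5 proves the main result. The error in the variables is at most $6\Delta$, and the number of function values that are calculated while the radius is at least $\Delta$ satisfies
$$N(\Delta)\le (E+o(1))\ln\ln(1/\Delta),\qquad \Delta\to0. \tag{1.3}$$
The constant $E$ is explicit and independent of $F$. For large $n$ it is asymptotic to $n^2/\ln n$ if the floor grows slowly, and to $n^2/(2\ln n)$ if the floor is proportional to $\Delta^{-1/n}$. In particular, the first $s$ reductions of the radius need only $\mathcal O(\ln s)$ function values altogether. Section 6 treats arbitrary starting points, with the additional assumptions given in the abstract, and also sparse second derivative matrices.

Superlinear convergence without derivatives is classical for methods that renew a finite difference Hessian, as in Mifflin (1975). Shamanskii (1967) and Brent (1973) improve the efficiency of such Newton methods by using each matrix for several steps, and we compare our bound with that technique in Section 5. The method of Powell (2000) became UOBYQA (Powell, 2002). Han and Liu (2004) study it, and report that a variant converges superlinearly. We know of no earlier proof of an order greater than one per function value, in several variables, for a trust region method that replaces one interpolation point at a time.

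The theory of Conn, Scheinberg and Vicente (2009), and the recent complexity bounds for Powell-style methods of Chaudhry, Scheinberg and Sun (2026), rely on control of the geometry of the points. Fasano, Morales and Nocedal (2009) give numerical evidence that such control can often be omitted. Scheinberg and Toint (2010) show that it cannot be omitted entirely, and that a poor prediction reveals a large Lagrange function. Their observation is behind our idea of an informative function value. The use of Gram determinants in Theorem 2 is borrowed from the "elliptical potential" argument of sequential estimation (see Abbasi-Yadkori, Pál and Szepesvári, 2011).

## 2. The algorithm

A *state* of the calculation consists of points $x_1,\ldots,x_m$ for which (1.1) is nonsingular, one of them, $x_k$, being the *centre*, and two radii $\rho\ge\Delta>0$. We let $\lambda_Q$ be the least eigenvalue of $\nabla^2Q$, and we define
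$$\theta_j=\max\{|\ell_j(x)|:\|x-x_k\|\le\Delta\},\qquad w_j=\max\{\|x_j-x_k\|,\Delta\}^3. \tag{2.1}$$
There are three constants, $\beta>1$, $0<\gamma\le1$ and $\sigma\ge0$. Arithmetic is exact, and there is no termination condition.

The floor is a positive function $\psi$ such that
$$\psi(\Delta)\le\psi(\Delta/10)\le2\psi(\Delta),\qquad\text{and}\qquad \alpha=\lim_{\Delta\to0}\frac{\ln\psi(\Delta)}{\ln(1/\Delta)}\quad\text{exists}. \tag{2.2}$$
Hence $0\le\alpha\le\log_{10}2$. Examples are the positive multiples of $1$, of $\ln(10+1/\Delta)$, and of $\Delta^{-\alpha}$ with $0<\alpha\le0.3$. Each new function value gives a lower bound on $M_*$ through (1.2), and Powell's estimate is the greatest of these bounds so far. We let $M$ be the larger of his estimate and $\psi(\Delta)$. Thus $M=\psi(\Delta)$ whenever $\psi(\Delta)\ge M_*$.

An iteration begins by finding a minimizer $\hat x$ of $Q$ on the ball $\|x-x_k\|\le\rho$. The step is *short* if $\|\hat x-x_k\|<\frac12\Delta$, and then $F(\hat x)$ is not calculated. Otherwise it is calculated, and the step is *successful* if $F(x_k)-F(\hat x)>\sigma\Delta^3$.

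After a successful step, $\hat x$ becomes the centre. It replaces a point $x_t$ whose index maximizes
$$|\ell_j(\hat x)|\,\max\{\|x_j-\hat x\|,\Delta\}^3,\qquad j=1,\ldots,m. \tag{2.3}$$
The iteration ends by choosing any new $\rho\ge\Delta$, except that $\rho$ is not decreased if the reduction in $F$ is at least $0.7$ times the predicted one. After an unsuccessful step, $\hat x$ is discarded. If that step has length greater than $\Delta$, the iteration ends by setting $\rho=\max\{\Delta,\frac12\|\hat x-x_k\|\}$.

In the remaining cases, the model is tested. For each $j\ne k$, a point $y_j$ is chosen with $\|y_j-x_k\|\le\Delta$ and $|\ell_j(y_j)|\ge\gamma\theta_j$. The index $j$ *fails* if
$$\tfrac16M\,|\ell_j(y_j)|\,\|x_j-x_k\|^3>\tfrac12\Delta^2\max\{0,\lambda_Q\}\qquad\text{and}\qquad\|x_j-x_k\|>\beta\Delta. \tag{2.4}$$
If there are failing indices, any one of them, $t$ say, is selected for a *model step*. Then $F(y_t)$ is calculated, $y_t$ replaces $x_t$, and $y_t$ becomes the centre if $F(x_k)-F(y_t)>\sigma\Delta^3$. If no index fails, the iteration is a *reduction*, which divides $\Delta$ by ten and sets $\rho$ to five times the new $\Delta$. In both kinds of replacement, $\ell_t$ is nonzero at the new point, so (1.1) remains nonsingular.

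The treatment of short steps and the test (2.4) are those of Powell (2000). The rule (2.3), the threshold $0.7$ and the value of $\rho$ after a reduction are taken from UOBYQA, which has $\sigma=0$. That software treats unsuccessful steps differently, but we will find that no such steps occur in Sections 4 and 5. We do not analyse its other details, such as the approximate solution of the subproblem.

The algorithm as stated needs some floor. Let $n=1$ and $F(x)=x^2+x^3-h^2x$, and take the initial points $-h,0,h$, with centre $0$ and $\Delta=h$. Then $Q(x)=x^2$, the step is short, and Powell's estimate is zero. With $M=0$, every iteration would be a reduction. The centre would stay at the origin, although $F'(0)\neq0$ and, for small $h$, there is a nondegenerate minimizer near $\frac12h^2$.

## 3. The replacement property and a determinant inequality

With each state $S$ we associate a norm on the quadratic polynomials and a positive number:
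$$\|q\|_S=\max_j\frac{|q(x_j)|}{w_j},\qquad \Theta=\Delta+\Delta^{-2}\max_{j\ne k}\theta_jw_j. \tag{3.1}$$
The identity $\sum_j\ell_j=1$ and the relation $w_k=\Delta^3\le w_j$ imply $\theta_kw_k\le\Delta^3+\sum_{j\ne k}\theta_jw_j$. Hence every quadratic $q$ satisfies
$$|q(x)|\le\|q\|_S\sum_j\theta_jw_j\le2m\,\Theta\Delta^2\|q\|_S,\qquad\|x-x_k\|\le\Delta. \tag{3.2}$$
If a quadratic is bounded in modulus by $b$ on this ball, then its gradient at $x_k$ and its Hessian have norms at most $b/\Delta$ and $4b/\Delta^2$. Therefore, for a constant $C$ that depends only on $n$,
$$|q(x)|+\Delta\|\nabla q(x)\|+\Delta^2\|\nabla^2q\|\le C\,\Theta\Delta^2\|q\|_S,\qquad\|x-x_k\|\le12\Delta. \tag{3.3}$$

A reduction does not increase any weight $w_j$, so it does not decrease $\|q\|_S$. A replacement has nearly the same property.

**Theorem 1:** Let the state $S^+$ be formed from $S$ by replacing $x_t$ by a point $y$ with $\|y-x_k\|\le5\Delta$. Let $\Delta$ be unchanged, and let the new centre be $x_k$ or $y$. If
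$$|\ell_t(y)|\,w_t\ge\zeta\max_j|\ell_j(y)|\,w_j \tag{3.4}$$
for some $\zeta\in(0,1]$, then, for every quadratic $q$,
$$\|q\|_S\le 432\,m\,\zeta^{-1}\|q\|_{S^+}\qquad\text{and}\qquad\Theta^+\le C\zeta^{-1}\Theta, \tag{3.5}$$
where $C$ depends only on $n$.

**Proof:** Let $\|q\|_{S^+}=1$. The centre moves by at most $5\Delta$, so $|q(x_j)|\le6^3w_j$ for $j\ne t$, and $|q(y)|\le6^3\Delta^3$. Let $p$ be the maximum in (3.4). Because $\sum_j\ell_j(y)=1$, we have $\Delta^3\le mp$. The formula $q(y)=\sum_jq(x_j)\ell_j(y)$ now gives
$$|q(x_t)|\,|\ell_t(y)|\le6^3\{\Delta^3+(m-1)p\}\le432\,mp.$$
It follows from (3.4) that $|q(x_t)|/w_t\le432m/\zeta$, which proves the first inequality.

We apply that inequality and (3.3) to $q=w_j^+\ell_j^+$, whose norm in $S^+$ is one. The new ball of radius $\Delta$ lies within distance $6\Delta$ of $x_k$, so $\theta_j^+w_j^+\le C\zeta^{-1}\Theta\Delta^2$. Since $\Delta\le\Theta$, the second inequality follows. □

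The next theorem is independent of the algorithm. In its application, $z_i$ is a point where $F$ has been calculated, and $q_i$ is a possible error of the model that the earlier function values did not exclude.

**Theorem 2:** Let $W>m$, $K\ge1$ and $x_*\in\mathcal R^n$. Let $\delta_0\ge\cdots\ge\delta_W>0$ and $\kappa_0\ge\cdots\ge\kappa_W>0$, with $\kappa_0\ge\delta_0$. For $i=1,\ldots,W$, let the point $z_i$ and the quadratic $q_i$ satisfy
$$\begin{aligned}&\|z_i-x_*\|\le K\delta_i,\qquad |q_i(z_i)|\ge\kappa_i\delta_i^2/K,\\ &|q_i(z_l)|\le K\delta_l^3\quad(1\le l<i),\qquad |q_i(x)|\le K\kappa_0\delta_0^2\quad(\|x-x_*\|\le\delta_0).\end{aligned} \tag{3.6}$$
Then, for a constant $C$ that depends only on $n$, $W$ and $K$,
$$\prod_{i=1}^{W-m}\frac{\kappa_i}{\delta_i}\le C\left(\frac{\kappa_0}{\kappa_W}\right)^{m}\left(\frac{\delta_0}{\delta_W}\right)^{n+2}. \tag{3.7}$$

**Proof:** Let $b_1,\ldots,b_m$ be the monomials of degree at most two in $(x-x_*)/\delta_0$, multiplied by $\kappa_0\delta_0^2$, and let $e_p$ be the degree of $b_p$. By the last condition in (3.6), the vector $c_i$ of coefficients of $q_i$ in this basis satisfies $\|c_i\|\le C$. Let $v_i$ have the components $b_p(z_i)/\delta_i^3$, and put
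$$H_i=I+\sum_{l=1}^iv_lv_l^T,\qquad i=0,1,\ldots,W.$$
Because $c_i^Tv_l=q_i(z_l)/\delta_l^3$, we have $c_i^TH_{i-1}c_i\le C$ and $|c_i^Tv_i|\ge\kappa_i/(K\delta_i)$. The Cauchy–Schwarz inequality gives
$$\frac{\det H_i}{\det H_{i-1}}=1+v_i^TH_{i-1}^{-1}v_i\ge\frac{(c_i^Tv_i)^2}{c_i^TH_{i-1}c_i}\ge C^{-1}\left(\frac{\kappa_i}{\delta_i}\right)^2. \tag{3.8}$$

By the Cauchy–Binet formula, $\det H_W$ is one plus the sum of the squares of all the minors of the $W\times m$ matrix $V$ whose rows are $v_i^T$. The elements of $V$ satisfy
$$|V_{ip}|\le K^2\,(\kappa_0/\delta_i)\,(\delta_0/\delta_W)^{2-e_p}.$$
Each term of a minor is a product of at most $m$ elements from different rows and columns. The factors $\kappa_0/\delta_i$ are at least one and are nondecreasing in $i$, while $\sum_p(2-e_p)=n+2$. Hence
$$(\det H_W)^{1/2}\le C\,(\delta_0/\delta_W)^{n+2}\prod_{i=W-m+1}^W(\kappa_0/\delta_i). \tag{3.9}$$
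We multiply the inequalities (3.8), compare the result with (3.9), and divide by the last $m$ factors $\kappa_i/\delta_i$. This gives (3.7). □

## 4. Local convergence without tests on conditioning

Let $x_*$ be a stationary point of $F$ at which the least eigenvalue $\lambda_*$ of the Hessian is positive, and let $T$ be the quadratic Taylor polynomial of $F$ at $x_*$. We use Taylor's theorem in the weak form
$$|F(x)-T(x)|\le\tfrac16M_*\max\{\|x-x_*\|,\Delta\}^3. \tag{4.1}$$
We also define
$$\kappa=\lambda_*/\psi(\Delta)\qquad\text{and}\qquad R=\Theta/\kappa. \tag{4.2}$$
A reduction multiplies $\kappa$ by a number in $[\frac12,1]$, so $\kappa/\Delta$ never decreases.

We fix a constant $A\ge1$. For the sake of Section 6, we allow additional model steps in this section and the next one. Whenever the model is tested, the algorithm may, but need not, take a model step with any index $t\neq k$ that satisfies
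$$|\ell_t(y_t)|\,w_t\ge\kappa\Delta^2/A. \tag{4.3}$$

We call a sequence of consecutive iterations an *accurate run* if its first iteration begins with
$$\|x_k-x_*\|\le4\Delta,\quad\rho\ge5\Delta,\quad\sigma\Delta\le\lambda_*/20,\quad\psi(\Delta)\ge M_*,\quad\kappa\ge\Delta, \tag{4.4}$$
and if each of its iterations begins with $M_*\Theta\le c_0\lambda_*$. Here $c_0>0$ is a constant, depending only on $n$, that is chosen in the next proof. The last three conditions in (4.4) are inherited by later iterations, so $M=\psi(\Delta)$ throughout the run.

**Lemma 1:** At the start of each iteration of an accurate run, $\|x_k-x_*\|\le6\Delta$ and $\frac12\lambda_*\le\lambda_Q\le2\lambda_*$. The unconstrained minimizer $x_Q$ of $Q$ satisfies
$$\|x_Q-x_*\|\le CM_*\Theta\Delta/\lambda_*\le\Delta/10, \tag{4.5}$$
where $C$ depends only on $n$, and
$$|Q(x)-T(x)|+|F(x)-T(x)|\le\lambda_*\Delta^2/100,\qquad\|x-x_*\|\le6\Delta. \tag{4.6}$$
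Further, $\hat x=x_Q$ and $\|\hat x-x_k\|\le5\Delta$. If the step is not short, then it is successful, and it reduces $F$ by more than $\lambda_*\Delta^2/20$.

**Proof:** Suppose first that $\|x_k-x_*\|\le6\Delta$. Then $\|x_j-x_*\|\le7w_j^{1/3}$ for every $j$, so (1.1) and (4.1) give
$$\|Q-T\|_S\le58M_*. \tag{4.7}$$
We apply (3.3) to $Q-T$, and we use $\nabla T(x_*)=0$, inequality (4.1) and $\Delta\le\Theta$. If $c_0$ is small enough, we obtain the bounds on $\lambda_Q$, then (4.5) from the equation $x_Q-x_*=-(\nabla^2Q)^{-1}\nabla Q(x_*)$, and also (4.6).

Suppose in addition that $\|x_Q-x_k\|\le5\Delta\le\rho$. Then $\hat x=x_Q$. If the step is not short, the predicted reduction is at least $\frac12\lambda_Q(\Delta/2)^2\ge\lambda_*\Delta^2/16$. By (4.6), the actual reduction differs from it by at most $\lambda_*\Delta^2/100$. It therefore exceeds both $\lambda_*\Delta^2/20$ and $0.7$ times the prediction, so the step is successful and $\rho$ is not decreased.

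We verify the two suppositions by induction. The distance $\|x_k-x_*\|$ is at most $4\Delta$ initially, and at most $\Delta/10$ after a successful step. It is at most $0.6\Delta$ when the step is short, and hence at most $1.6\Delta$ after a model step. In these cases (4.5) gives $\|x_Q-x_k\|\le5\Delta\le\rho$. A reduction follows a short step and alters neither $x_k$ nor $x_Q$. It therefore gives $\|x_k-x_*\|\le6\Delta$ and $\|x_Q-x_k\|<5\Delta=\rho$ for the new $\Delta$. □

Thus each iteration of an accurate run is a reduction, a model step, or a successful step to $x_Q$, which we call a *Newton step*.

Theorem 1 applies to both kinds of step. For a Newton step, the weights in (2.3) are within a factor $6^3$ of $w_j$. Every model step satisfies (4.3), because (2.4) and $\lambda_Q\ge\frac12\lambda_*$ imply $|\ell_t(y_t)|w_t>\frac32\kappa\Delta^2$. Using (3.2), we find that (3.4) holds with
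$$\zeta=6^{-6}\quad\text{for a Newton step},\qquad\zeta=1/(2mAR)\quad\text{for a model step}. \tag{4.8}$$

**Lemma 2:** There is a constant $C_1\ge1$, depending only on $n$, $\beta$, $\gamma$ and $A$, with the following properties in an accurate run. A Newton or model step changes $R$ to a value at most $C_1(1+R)^2$. A sequence of $g\ge1$ consecutive reductions changes $R$ to a value at most $C_1(1+5^{-g}R)$.

**Proof:** The first statement follows from (3.5) and (4.8). For the second, primes denote values after the $g$ reductions. Thus $\Delta'=10^{-g}\Delta$ and $\kappa'\ge2^{-g}\kappa$, and the last test was made with radius $10\Delta'$. Let $j\ne k$, and note that $\theta_j$ does not increase when $\Delta$ is reduced.

If $\|x_j-x_k\|>10\beta\Delta'$, then the first inequality in (2.4) was false at the last test. At that time $\lambda_Q\le2\lambda_*$ and $\lambda_*/M\le2\kappa'$. Hence
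$$\theta_j'w_j'\le1200\,\gamma^{-1}\kappa'\Delta'^2.$$
Otherwise $w_j'\le(10\beta\Delta')^3\le(10\beta)^310^{-3g}w_j$, which gives
$$\frac{\theta_j'w_j'}{\kappa'\Delta'^2}\le(10\beta)^3\,5^{-g}\,\frac{\theta_jw_j}{\kappa\Delta^2}\le(10\beta)^3\,5^{-g}R.$$
These bounds and $\Delta'\le\kappa'$ prove the statement. □

The second case of this proof concerns the points that escape the test. Their contribution to $R$ decays if there are many consecutive reductions, and we are going to show that such reductions must occur.

We define a *block* to be either one model step, or two Newton steps with no other function evaluation between them. Any two consecutive evaluations of an accurate run contain a block. The *radius of a block* is the value of $\Delta$ at its last evaluation.

**Lemma 3:** Consider a part of an accurate run that includes at most $L$ evaluations, and let $R\le\bar R$ at the start of each of its iterations. Let it contain $W>m$ disjoint blocks, whose radii in order of occurrence are $\delta_1,\ldots,\delta_W$. Let $\delta_0$ be the radius at the first evaluation of the first block, and put $\kappa_i=\lambda_*/\psi(\delta_i)$. Then (3.7) holds with a constant that depends only on $n$, $A$, $\bar R$ and $L$.

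**Proof:** For a block of radius $\delta$, with corresponding value $\kappa$, we construct a point $z$ and a quadratic $q$ with three properties. Firstly, $\|q\|_S\le58$ in the state just before the block. Secondly, $z$ is an interpolation point of weight $\delta^3$ in a state during or just after the block. Thirdly,
$$\|z-x_*\|\le7\delta\qquad\text{and}\qquad|q(z)|\ge\kappa\delta^2/(100A). \tag{4.9}$$
For a model step, $z=y_t$ and $q=w_t\ell_t$ have these properties, by (4.3).

Now let the block consist of Newton steps to $y$ and then to $y'$. Let $Q$ be the model that gave the first step, and put $q=(Q-T)/\psi(\delta)$. The first property follows from (4.7). The point $y$ is the centre just before the second step, and $y'$ is the centre just after it. So each of them has weight $\delta^3$ in the relevant state, and lies within distance $6\delta$ of $x_*$. Because $y$ minimizes $Q$, Lemma 1, applied to the second step, gives
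$$(Q-T)(y')-(Q-T)(y)\ge T(y)-T(y')\ge\left(\tfrac1{20}-\tfrac2{100}\right)\lambda_*\delta^2.$$
Hence (4.9) holds for $z=y$ or for $z=y'$.

Let $z_i$ and $q_i$ belong to the $i$-th block. If $S$ precedes $S'$ in the part of the run under consideration, then Theorem 1 and (4.8) give $\|q\|_S\le C\|q\|_{S'}$ for every quadratic $q$. The constant depends only on $n$, $A$, $\bar R$ and $L$, because reductions do not decrease the norm. It follows that $|q_i(z_l)|\le C\delta_l^3$ for $l<i$. The norm of $q_i$ in the state just before the first block is bounded too, so (3.3) gives $|q_i(x)|\le C\kappa_0\delta_0^2$ for $\|x-x_*\|\le\delta_0$. Thus all the conditions of Theorem 2 hold. □

**Theorem 3:** There is a constant $C_*$, depending only on $n$, $\beta$, $\gamma$ and $A$, with the following property. Let an iteration begin with the conditions (4.4) and
$$\Theta\le A\kappa,\qquad\psi(\Delta)\ge C_*M_*,\qquad\kappa\ge C_*\Delta. \tag{4.10}$$
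Then this iteration and all later ones form an accurate run, $R$ remains bounded, and $\Delta$ tends to zero. In particular, the centres satisfy $\|x_k-x_*\|\le6\Delta$ and converge to $x_*$.

**Proof:** Put $R_0=\max\{A,2C_1\}$, and let $\bar R$ be the result of applying the map $r\mapsto C_1(1+r)^2$ to $R_0$ a total of $4m+5$ times. Choose an integer $g\ge1$ with $5^{-g}\bar R\le1$. We require $C_*\ge\bar R/c_0$, so that $R\le\bar R$ implies
$$M_*\Theta=M_*R\lambda_*/\psi(\Delta)\le c_0\lambda_*.$$

Suppose that the run has been accurate so far, and that it has reached a state with $R\le R_0$. This is true initially. Before the $(2m+3)$-th further evaluation, there are at most $2m+2$ evaluations and at most $2m+3$ sequences of consecutive reductions. By Lemma 2 and induction, $R\le\bar R$ throughout this period, and the run remains accurate. If there is no $(2m+3)$-th evaluation, then all sufficiently late iterations are reductions, and the theorem is true.

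Otherwise, the first $2m+2$ further evaluations contain $W=m+1$ disjoint blocks. Condition (2.2) implies $\kappa_0/\kappa_W\le\delta_0/\delta_W$, so Lemma 3 gives
$$C_*\le\kappa_1/\delta_1\le C_2\,(\delta_0/\delta_W)^{m+n+2},$$
where $C_2$ is independent of $C_*$. We also require $C_*>C_2\,10^{(2m+1)g(m+n+2)}$. Then $\delta_0/\delta_W>10^{(2m+1)g}$, so one of the $2m+1$ gaps between these evaluations contains at least $g$ reductions. After them, Lemma 2 gives
$$R\le C_1(1+5^{-g}\bar R)\le R_0.$$
We have reached a later state of the same kind, with a smaller radius. Repetition of this argument completes the proof. □

The initial points of Powell (2000, Section 5) lie within distance $2\Delta$ of the starting point $x_1$. They are obtained by scaling one of finitely many nonsingular patterns by $\Delta$, so they give $\Theta\le C\Delta$, where $C$ depends only on $n$. Moreover, $\kappa/\Delta\to\infty$ as $\Delta\to0$, because $\alpha<1$.

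Suppose therefore that $\psi(\Delta)\to\infty$ as $\Delta\to0$, however slowly. Then Theorem 3 applies from the first iteration, with $A=1$, whenever the initial $\Delta$ is small enough, $\rho\ge5\Delta$ and $\|x_1-x_*\|\le2\Delta$. The same is true for a constant floor that is at least $C_*M_*$.

## 5. The order of convergence

We recall the exponent $\alpha$ from (2.2), and we let $\tau$ be the unique root greater than one of the equation
$$(n+2+m\alpha)\,\tau^{m-1}(\tau-1)=1-\alpha. \tag{5.1}$$
We define
$$E=\frac1{\ln\tau}+\min\left\{\frac1{\ln\tau},\ \frac1{\ln(1+\alpha)}\right\}, \tag{5.2}$$
which means $E=2/\ln\tau$ when $\alpha=0$.

**Theorem 4:** If some iteration satisfies the conditions of Theorem 3, then the bound (1.3) holds with the constant (5.2). Consequently, either $x_*$ is found exactly after finitely many evaluations, or, for every $r\in(1,e^{1/E})$ and all sufficiently large $N$, the centre after $N$ evaluations satisfies
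$$\|x_k-x_*\|\le\exp(-r^N). \tag{5.3}$$
In other words, the R-order per function evaluation is at least $e^{1/E}$.

**Proof:** We ignore the evaluations before the given iteration. If only finitely many follow it, then the centre is eventually constant, and it equals $x_*$ by Theorem 3. Therefore we assume that there are infinitely many.

Equation (5.1) can be written as $(1-\alpha)\sum_{l\ge m}\tau^{-l}=n+2+m\alpha$. Hence, for any $s\in(1,\tau)$, we can fix an integer $W>m$ such that
$$(1-\alpha)\sum_{l=m}^{W-1}s^{-l}>n+2+m\alpha. \tag{5.4}$$

We divide the evaluations into consecutive pairs, and we select a block from each pair. Let $\delta_i$ be the radius of the $i$-th block, and put $a_i=\ln(1/\delta_i)$, so $a_i\to\infty$. By (2.2), the corresponding value of $\kappa$ satisfies $\ln(1/\kappa_i)=(\alpha+o(1))a_i$. We apply Lemma 3 to the blocks $i-W+1,\ldots,i$, with $L=2W$, and take logarithms. Since $\Delta$ and $\kappa$ are bounded above, the result is
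$$(1-\alpha+o(1))\sum_{l=m}^{W-1}a_{i-l}\le(n+2+m\alpha+o(1))\,a_i,\qquad i\to\infty.$$
It follows from (5.4) that, for all large $i$,
$$a_i\ge\sum_{l=m}^{W-1}a_{i-l}\Big/\sum_{l=m}^{W-1}s^{-l}. \tag{5.5}$$
By induction, there is $c>0$ such that $a_i\ge cs^i$ for all large $i$. The number of selected blocks of radius at least $\Delta$ is therefore at most $\ln\ln(1/\Delta)/\ln s+\mathcal O(1)$. Letting $s$ tend to $\tau$, we obtain (1.3) with $2/\ln\tau$ in place of $E$.

When $\alpha>0$, we also count the two kinds of step separately. Let successive Newton steps be taken at radii $\Delta$ and $\Delta'$, possibly with model steps between them. By (4.5) and the boundedness of $R$, the first one gives a centre within distance $\mathcal O(\Delta/\psi(\Delta))$ of $x_*$. Later centres have no greater function values, and $F(x)-F(x_*)$ lies between two positive multiples of $\|x-x_*\|^2$ near $x_*$. So the later centres are within distance $\mathcal O(\Delta/\psi(\Delta))$ too. On the other hand, the second step is not short, so (4.5) shows that it begins at distance at least $0.4\Delta'$ from $x_*$. Hence
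$$\Delta'\le\Delta^{1+\alpha+o(1)}. \tag{5.6}$$
Thus the number of Newton steps at radii not less than $\Delta$ is at most $(1/\ln(1+\alpha)+o(1))\ln\ln(1/\Delta)$.

It remains to count the model steps, and we may assume that there are infinitely many. We now let the $i$-th block be the $i$-th model step, and we define $a_i$ accordingly. By (5.6), there is an integer $J$ with the following property for large $i$: if more than $J$ Newton steps occur between the blocks $i-W+1$ and $i$, then $a_i\ge s^{W}a_{i-W+1}$. If at most $J$ occur, then Lemma 3 applies with $L=W+J$, and it gives (5.5) as before. Either inequality continues the induction that proves $a_i\ge cs^i$. Thus the number of model steps at radii not less than $\Delta$ is at most $(1/\ln\tau+o(1))\ln\ln(1/\Delta)$.

Adding the two counts completes the proof of (1.3). Inequality (5.3) follows from (1.3) and $\|x_k-x_*\|\le6\Delta$. □

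We now consider large $n$, and we put $u=(m-1)\ln\tau$. If $\alpha=0$, equation (5.1) gives $ue^u=(1+o(1))\,n/2$, so $E\sim n^2/\ln n$. If $\alpha=1/n$, which is allowed for $n\ge4$, then $ue^u=(1+o(1))\,n/3$ and $E=1/\ln\tau+\mathcal O(n)$. In this case
$$m/E=\ln n-\ln\ln n-\ln3+o(1), \tag{5.7}$$
so $E\sim n^2/(2\ln n)$. These are the orders stated in the abstract.

The quantity $E\ln2$ bounds the asymptotic average cost of doubling the number of correct digits. For $n=20$, it is about 180 function values when $\alpha=0$, and about 122 when $\alpha=1/n$. Both numbers are less than the 231 values that define one model.

We can compare (5.7) with a finite difference Newton method that uses each Hessian for $p$ steps, in the manner of Shamanskii (1967). That method has order $p+1$ for $m+(p-1)(n+1)$ function values, and elementary calculus gives
$$\max_{p\ge1}\ \frac{m\ln(p+1)}{m+(p-1)(n+1)}=\ln n-\ln\ln n-\ln(2e)+o(1). \tag{5.8}$$
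The leading terms of (5.7) and (5.8) agree, and $3<2e$. Therefore, for all large $n$, the order guaranteed by Theorem 4 with $\alpha=1/n$ exceeds the order per function value of that method, even with the best choice of $p$.

## 6. Arbitrary starting points and sparsity

Far from a minimizer, there may be many successful steps between reductions, so the proof of Theorem 3 does not control the points near the centre. We therefore pick any constant $\Lambda>0$, and we let an index $j\ne k$ fail not only in the case (2.4), but also if
$$|\ell_j(y_j)|\,w_j>\max\{2\Delta^3,\ \Lambda\Delta^2/M\}. \tag{6.1}$$
This test is weak, because it permits values of the Lagrange functions of size $\Lambda/(M\Delta)$, which tends to infinity as $\Delta\to0$.

**Theorem 5:** Let the algorithm include the test (6.1), let $\sigma>0$, and let $\psi(\Delta)\to\infty$ as $\Delta\to0$. Let the initial state be arbitrary, except that the set where $F$ does not exceed its value at the initial centre is bounded. Then there are infinitely many reductions. At every limit point of the centres at which they occur, the gradient of $F$ is zero and the Hessian is positive semidefinite. If the Hessian is positive definite at one of these limit points, $x_*$ say, then all the centres converge to $x_*$, and the conclusions of Theorem 4 hold.

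**Proof:** Suppose that $\Delta$ is eventually constant. Each change of centre then reduces $F$ by more than $\sigma\Delta^3$, so the centre is eventually constant too. After that, the points are changed only by model steps, and each new point is within distance $\Delta$ of the centre. Hence only finitely many of these steps can be due to (2.4).

For the other model steps, let $B$ be the matrix of the values at $x_1,\ldots,x_m$ of the monomials of degree at most two in $x-x_k$. Replacing $x_t$ by $y_t$ multiplies $\det B$ by $\ell_t(y_t)$ (Powell, 2000, Section 2). A step that is due to (6.1) therefore more than doubles $|\det B|/\prod_jw_j$. This quantity is bounded above for fixed $\Delta$, because each row of $B$, divided by its weight, is bounded. So the model steps cease. Every remaining iteration is an unsuccessful step of length greater than $\Delta$, and it replaces $\rho$ by at most $\max\{\Delta,\rho/2\}$. This cannot continue when $\rho=\Delta$. The contradiction shows that $\Delta\to0$.

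We now consider only the iterations that are reductions, with $\Delta$ denoting the radius at their start. No index satisfies (6.1), and $\Delta\psi(\Delta)\to0$, so eventually
$$\Theta\le2\Lambda/(\gamma\,\psi(\Delta)), \tag{6.2}$$
which tends to zero. The quadratic Taylor polynomial $T_k$ of $F$ at $x_k$ satisfies $\|Q-T_k\|_S\le M_*/6$. It follows from (3.3) that, on the ball $\|x-x_k\|\le\Delta$, the errors in the value, gradient and Hessian of $Q$ are $o(\Delta^2)$, $o(\Delta)$ and $o(1)$, respectively. The Hessians are bounded, because the centres are bounded.

If the step is short, then $\nabla Q(\hat x)=0$ and $\lambda_Q\ge0$. Otherwise the step is unsuccessful and has length at most $\Delta$, so
$$Q(x_k)-Q(\hat x)\le\sigma\Delta^3+o(\Delta^2)=o(\Delta^2). \tag{6.3}$$
Then $Q(x_k\pm\Delta v)\ge Q(x_k)-o(\Delta^2)$ for every unit vector $v$, which gives $\|\nabla Q(x_k)\|=\mathcal O(\Delta)$ and $\lambda_Q\ge-o(1)$. In both cases $\|\nabla F(x_k)\|=\mathcal O(\Delta)$, and the least eigenvalue of $\nabla^2F(x_k)$ is at least $-o(1)$. This proves the statement about limit points.

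Finally, let a subsequence of these centres tend to $x_*$, where the least eigenvalue $\lambda_*$ of the Hessian is positive. On this subsequence $\lambda_Q\ge\frac12\lambda_*$ eventually. Since $\hat x$ minimizes $Q$ on a convex set that contains $x_k$, we have $Q(x_k)-Q(\hat x)\ge\frac12\lambda_Q\|\hat x-x_k\|^2$. This excludes (6.3) for a step of length at least $\frac12\Delta$, so the steps are eventually short. Hence $\|\nabla F(\hat x)\|=o(\Delta)$, which implies $\|\hat x-x_*\|=o(\Delta)$ and $\|x_k-x_*\|\le\Delta$.

Such an iteration would be unchanged if $\rho$ were increased, so we may assume $\rho\ge5\Delta$. We take $A=\max\{1,\ \lambda_*/\Lambda,\ 2\Lambda/(\gamma\lambda_*)\}$. Then (6.2) gives $\Theta\le A\kappa$, and the later model steps that are due to (6.1) satisfy (4.3). The remaining conditions in (4.4) and (4.10) hold when $\Delta$ is small enough. Therefore Theorems 3 and 4 apply. □

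The analysis includes the case when some off-diagonal elements of $\nabla^2F$ are known to vanish identically. Following Powell (2000, Section 5), one restricts the models and the Lagrange functions to quadratics with the same zeros, and $m$ becomes the dimension of this space. The space contains the quadratic Taylor polynomials of $F$. It is also spanned by monomials about any point, including the constant and the $n$ linear ones. These are the only properties of the space that our proofs use, so Theorems 1 to 5 hold with the new $m$. In particular, if $m=\mathcal O(n)$ and $\alpha=0$, then (5.1) gives $E=\mathcal O(n)$.

Some errors in the function values can be tolerated as well. Section 4 uses $F$ only through (4.1) and the equation $M=\psi(\Delta)$. Suppose that the values have arbitrary errors of modulus at most $\eta$, and that $M$ is set to $\psi(\Delta)$. Then (4.1) holds with $M_*$ doubled while $\Delta^3\ge6\eta/M_*$, so the bounds of that section, with this new $M_*$, remain valid down to that radius.

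The constant $C_*$ given by our proof is very large, so the theorems do not predict the individual counts in Powell's experiments. We have not shown that the constant (5.2) is the best possible one for this algorithm. Nor have we decided whether an arbitrary positive constant floor would suffice, in which case Powell's own estimate of $M_*$ could govern the test throughout the calculation.
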